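# THE LIFT-ONE ALGORITHM FOR $2^k$ FACTORIAL EXPERIMENTS CONVERGES AT A UNIVERSAL RATE

Claude

*Autonomous unpublished manuscript*

***Abstract:*** We study the computation of D-optimal designs for two-level factorial experiments with a binary response. Yang, Mandal and Majumdar (2016) showed that a design is D-optimal exactly when no lift-one update improves it. They proved that a modified lift-one algorithm converges, without a rate, and left the convergence of the original algorithm open. We strengthen their characterization to a sharp efficiency bound and show that the original algorithm converges. After a logarithmic initial phase, its expected loss of efficiency following $t$ sweeps is at most $C/t$. The constant $C$ does not depend on the number of factors, the terms in the model, the link function, or the parameter values. The order $1/t$ is best possible for a bound of this kind. We also show that, for any fixed problem, the allocations converge geometrically whatever the order of the updates.

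*Key words and phrases:* D-efficiency, D-optimality, generalized linear model, lift-one algorithm, random permutation, rate of convergence.

## 1. Introduction

The aim of this paper is to determine how quickly the lift-one algorithm finds an efficient design. In a factorial experiment with a binary response, the information in an observation varies with the experimental condition, often by many orders of magnitude. Optimal allocations must usually be found numerically, and the number of conditions doubles with each new factor. A useful guarantee should therefore be insensitive both to the parameter values and to the number of conditions.

Yang, Mandal and Majumdar (2016), hereafter YMM, considered updates that change one proportion and rescale the rest. Their characterization theorem says that a design is D-optimal if and only if no such update increases the determinant of the information matrix. Their lift-one algorithm makes repeated sweeps through these updates in a random order. They showed that its output is D-optimal if it stops, and that convergence is assured when every tenth sweep is replaced by a greedy step. For the algorithm without this modification, they observed fast convergence but had no proof. The method has since been used for other responses (Yang and Mandal (2015), Bu, Majumdar and Yang (2020)) and under constraints (Huang, Tong and Yang (2022)). The last of these papers bounds the number of sweeps until the improvement falls below a tolerance, which does not by itself bound the efficiency.

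More is known about other design algorithms. Suppose there are $N$ design points and $m$ parameters. Khachiyan (1996) showed that the greedy vertex-direction method reaches efficiency $1-\varepsilon$ in $O(Nm^2(\varepsilon^{-1}+\log m+\log\log N))$ operations. Cohen et al. (2019) obtained $O(\varepsilon^{-1}\log(N/m))$ iterations for an averaged multiplicative algorithm. Linear convergence of the greedy method of Atwood (1973) was established by Ahipasaoglu, Sun and Todd (2008) and Zhao (2023), and faster high-accuracy methods were given by Li et al. (2026). The bounds in these three papers depend on the problem. Harman, Filová and Richtárik (2020) proved the convergence of a randomized exchange algorithm. All of these methods evaluate the variance function over the whole design space to decide where to move. The lift-one algorithm does not, so their analyses do not apply to it.

The closest result we know of is due to Mazumder and Wang (2023). On the simplex, their cyclic method with away steps performs lift-one updates in a fixed order. For a convex objective with an $L$-Lipschitz gradient, they proved an error bound of order $NL/t$ after $t$ sweeps, and a linear rate under strong convexity. The logarithm of the D-criterion does not have a Lipschitz gradient on the simplex. Passing to a level set restores smoothness, but the constant then depends on the problem and on the starting design, and the factor $N=2^k$ remains. For ordinary coordinate descent on quadratic functions, a random order is known to help (Lee and Wright (2019)).

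We show that the random order already present in the lift-one algorithm removes $N$, $m$ and all smoothness constants from the $1/t$ term in the loss of efficiency. Starting from the uniform design, $O(\varepsilon^{-1}+\log k)$ sweeps give expected efficiency at least $1-\varepsilon$. From an arbitrary nonsingular design, $O(\varepsilon^{-1}+k)$ sweeps suffice.

Section 2 introduces the notation. Section 3 contains the efficiency bound and the convergence theorems, and Section 4 examines their sharpness. Section 5 lists some open questions. All proofs are in the Supplementary Materials.

## 2. Preliminary Setup

A $2^k$ experiment has $N=2^k$ experimental conditions. Let the linear predictor have $m\ge2$ parameters, so that $m=d+1$ in the notation of YMM. Let $\mathbf x_i'$ be the $i$th row of the model matrix $X$, and let $w_i\ge0$ be the generalized linear model weight at condition $i$. For the logit link, $w_i=(2+e^{\eta_i}+e^{-\eta_i})^{-1}$ with $\eta_i=\mathbf x_i'\boldsymbol\beta$.

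An allocation is a probability vector $\mathbf p=(p_1,\ldots,p_N)'$. With $\mathbf u_i=\sqrt{w_i}\,\mathbf x_i$, its information matrix and D-criterion are
$$M(\mathbf p)=X'WX=\sum_{i=1}^Np_i\mathbf u_i\mathbf u_i',\qquad f(\mathbf p)=|M(\mathbf p)|.$$
We assume only that the $\mathbf u_i$ span $\mathbb R^m$. Our results thus hold for any finite design space. They also cover the EW D-optimal designs of YMM, for which $w_i$ is replaced by its prior expectation.

Let $f^*$ be the maximum of $f$. When $f(\mathbf p)>0$, put
$$\lambda(\mathbf p)=\frac1m\log\frac{f^*}{f(\mathbf p)},\qquad g_i(\mathbf p)=\frac1m\mathbf u_i'M(\mathbf p)^{-1}\mathbf u_i .$$
The D-efficiency of $\mathbf p$ is $e^{-\lambda(\mathbf p)}$, so its loss of efficiency is at most $\lambda(\mathbf p)$.

Since $m\ge2$, $f(\mathbf p)>0$ implies that every $p_i<1$. For $0\le z\le1$, let $f_i(z)$ be the value of $f$ after $p_i$ is changed to $z$ and all other proportions are multiplied by $(1-z)/(1-p_i)$. The *update at $i$* makes this change with the $z$ that maximizes $f_i$. Its *gain* is
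$$G_i(\mathbf p)=\log\frac{\max_{0\le z\le1}f_i(z)}{f(\mathbf p)}\ \ge0 .$$
A *sweep* performs one update at each of $1,\ldots,N$, in some order.

*Lift-one algorithm (YMM):*

1° Choose an allocation $\mathbf p_0$ with $f(\mathbf p_0)>0$.

2° Given $\mathbf p_t$, draw a uniformly distributed permutation of $1,\ldots,N$, independently of the past.

3° Apply a sweep in that order to obtain $\mathbf p_{t+1}$, and return to 2°.

## 3. Locally D-Optimal Designs

### 3.1 Characterization of efficient designs

The characterization in Section 3.1 of YMM is equivalent to the statement that $\lambda(\mathbf p)=0$ if and only if all the gains vanish. Our first result extends it to designs that are not optimal. Define
$$\omega_m(x)=x-(m-1)\log\left(1+\frac{1-e^{-x}}{m-1}\right),\qquad x\ge0 .$$
We have $\omega_m(0)=0$ and $\omega_m'(x)=1-(m-1)/(me^x-1)$, so $\omega_m$ is convex and strictly increasing.

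**Theorem 3.1.1.** *Suppose $f(\mathbf p)>0$, and let $\bar G$ be the average of the $m$ largest of $G_1(\mathbf p),\ldots,G_N(\mathbf p)$. Then*
$$\frac1m\max_iG_i(\mathbf p)\ \le\ \lambda(\mathbf p)\ \le\ \omega_m^{-1}(\bar G)\ \le\ \bar G+\sqrt{2\bar G}.$$

The case $\bar G=0$ recovers the theorem of YMM. The bound also gives a stopping rule with guaranteed efficiency, in terms of the same determinants that the updates use.

**Remark 3.1.1.** The proof also shows that the efficiency is at least the reciprocal of the geometric mean of the $m$ largest $g_i(\mathbf p)$. The classical bound is $1/\max_ig_i(\mathbf p)$ (Atwood (1969)). The step behind this refinement is a form of Hadamard's inequality that is well known in convex geometry (Ball (1991), Barthe (1998)).

### 3.2 Convergence of the lift-one algorithm

The following is our main result.

**Theorem 3.2.1.** *For every model matrix, all weights, and every $\mathbf p_0$ with $f(\mathbf p_0)>0$, the lift-one algorithm satisfies*
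$$E\{\lambda(\mathbf p_{t+1})\mid\mathbf p_t\}\le\lambda(\mathbf p_t)-\frac{\lambda(\mathbf p_t)^2}{75\,\{\lambda(\mathbf p_t)+10\}}. \tag{3.1}$$
*Consequently, for all $t\ge1$,*
$$E\,\lambda(\mathbf p_t)\le\max\left\{\frac{1500}{t},\ \lambda(\mathbf p_0)\,e^{-t/150}\right\}. \tag{3.2}$$

The problem enters (3.2) only through $\lambda(\mathbf p_0)$, and this term can be bounded without reference to the weights.

**Corollary 3.2.1.**

(i) *If $\mathbf p_0$ is uniform on the $N$ conditions, then $\lambda(\mathbf p_0)\le\log(N/m)$.*

(ii) *For any $\mathbf p_0$ with $f(\mathbf p_0)>0$ and any order of the first sweep, $\lambda(\mathbf p_1)\le N\log m$.*

*Hence, in a $2^k$ experiment, the expected efficiency is at least $1-\varepsilon$ after $O(\varepsilon^{-1}+\log k)$ sweeps in case* (i) *and $O(\varepsilon^{-1}+k)$ sweeps in case* (ii). *The implied constants are absolute.*

**Remark 3.2.1.** With rank-one updates of $M^{-1}$ and a stored common scale factor for the proportions, a sweep takes $O(Nm^2)$ operations. The total from the uniform design is $O(Nm^2(\varepsilon^{-1}+\log\log N))$. Thus lift-one attains Khachiyan's order of complexity with no search for a best point. His guarantee is deterministic and controls $\max_ig_i$, whereas ours concerns the expected D-efficiency.

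**Remark 3.2.2.** Theorem 3.1.1 says that an inefficient design has conditions with substantial gains. The difficulty is that, partway through a sweep, these may be exactly the conditions already visited. We show that this does not happen on average. A deterministic inequality (Lemma S.3) bounds the movement of the information matrix during part of a sweep in terms of gains. We apply it each time the visited fraction of the conditions doubles, and combine it with a martingale built from the unvisited part of an optimal design.

### 3.3 Convergence under arbitrary orders

For a fixed problem, convergence does not require randomization.

**Theorem 3.3.1.** *Fix $X$, the weights, and $\mathbf p_0$ with $f(\mathbf p_0)>0$. There are constants $C<\infty$ and $\rho<1$ such that, for every sequence of sweep orders, $\mathbf p_t$ converges to a D-optimal allocation $\mathbf p_\infty$ and*
$$\lambda(\mathbf p_t)\le\rho^{2t}\lambda(\mathbf p_0),\qquad\|\mathbf p_t-\mathbf p_\infty\|_1\le C\rho^t .$$

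The optimal allocation need not be unique, and $\mathbf p_\infty$ may depend on the orders. The proof follows the error-bound method of Luo and Tseng (1992). The result is the analogue, for the D-criterion, of the linear rate of Mazumder and Wang (2023).

## 4. Sharpness of the Bounds

We begin with the efficiency bound.

**Example 4.1.** Take the $2^3$ main-effects model, with $w_i=1$ on the half-fraction $ABC=1$ and $w_i=c\ge1$ on the other half. The uniform design on the second half has information matrix $cI_4$ and is D-optimal. The uniform design $\mathbf p$ on the first half has $M(\mathbf p)=I_4$, so $\lambda(\mathbf p)=\log c$. By Lemma S.1(ii), four of its gains are $0$ and the other four equal $\omega_4(\log c)$. Thus $\lambda(\mathbf p)=\omega_4^{-1}(\bar G)$, and the bound is attained at every level of efficiency.

The geometric rate in Theorem 3.3.1 cannot be made uniform in the parameters, even with two factors.

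**Theorem 4.1.** *Consider the $2^2$ main-effects model with the logit link, and let $\mathbf p_0$ be uniform. For each $t\ge1$ there is a $\boldsymbol\beta$ such that $E\,\lambda(\mathbf p_t)\ge1/(15000\,t)$.*

The order $1/t$ in (3.2) is therefore optimal. The next result shows that, in the generality of Theorem 3.2.1, the random order is also needed. It adapts the familiar example of cyclic projections onto slowly rotating lines.

**Theorem 4.2.** *Let $m=2$, $N\ge80$, and $\mathbf u_j=(\cos(\pi j/N),\sin(\pi j/N))'$. Suppose every sweep uses the order $1,\ldots,N$. There is a $\mathbf p_0$ with positive entries and efficiency $1/\sqrt2$ such that the efficiency of $\mathbf p_t$ is at most $\sqrt3/2$ for all $t\le N/80$.*

## 5. Discussion and Future Research

The lift-one algorithm can be used in its original form. Greedy steps are not needed for convergence, and extreme weights do not weaken the guarantee on efficiency. In view of Theorem 4.2, we recommend keeping the random order in implementations.

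We have not optimized the numerical constants, and (3.2) should not be read as a prediction of typical running times. We do not know whether the initial phase in Corollary 3.2.1 can be shortened to a bounded number of sweeps. The model in Theorem 4.2 is not a factorial one, and the worst case for a fixed order in a $2^k$ main-effects model remains to be found. Finally, our proof uses the fact that each condition contributes a matrix of rank at most one. An extension to multinomial responses, with a constant free of the number of categories, would be of interest.

---

# Supplementary Materials

**Notation and standard results.** We write $\mathbf e_i$ for the $i$th unit vector, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $\log^+x=\log\max\{1,x\}$. Three published results are used.

- **(A)** An allocation $\mathbf p^*$ with $f(\mathbf p^*)>0$ is D-optimal if and only if $g_i(\mathbf p^*)\le1$ for all $i$. In that case $g_i(\mathbf p^*)=1$ whenever $p_i^*>0$ (Kiefer and Wolfowitz (1960)).
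- **(B)** For symmetric matrices $H$ and $K$, the eigenvalues of $H+K$ are majorized by the logarithms of the eigenvalues of $e^He^K$. Hence the sum of a convex function over the first list is at most its sum over the second (Bhatia (1997, Section IX.3), Bhatia (2003)).
- **(C)** The distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of the point's violation of the system (Hoffman (1952)).

We also need an elementary bound. Since $\log(1+x)\le x$ and $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$,
$$\omega_m(x)\ge x-1+e^{-x}\ge\frac{x^2}{2+x},\qquad\text{and hence}\qquad x\le\omega_m(x)+\sqrt{2\omega_m(x)}. \tag{S.1}$$

## Proofs

We first describe a single update. The allocations in the definition of $f_i(z)$, for $z<1$, are $(\mathbf p+a\mathbf e_i)/(1+a)$ with $a\ge-p_i$. By the determinant formula for a rank-one change, moving to such an allocation changes $\log f$ by
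$$h_i(a)=\log(1+amg_i)-m\log(1+a),\qquad g_i=g_i(\mathbf p). \tag{S.2}$$
Note that $mp_ig_i\le1$, because $p_i\mathbf u_i\mathbf u_i'\preceq M(\mathbf p)$.

**Lemma S.1.** *Suppose $f(\mathbf p)>0$. The update at $i$ is $\tilde{\mathbf p}=(\mathbf p+a_i\mathbf e_i)/(1+a_i)$, with step*
$$a_i=\max\left\{-p_i,\ \frac{1-1/g_i}{m-1}\right\},$$
*where $a_i=-p_i$ if $g_i=0$. Moreover:*

(i) *$g_i(\tilde{\mathbf p})\le1$, with equality if $\tilde p_i>0$;*

(ii) *$G_i(\mathbf p)\ge\omega_m(\log^+g_i)$, with equality if $g_i\ge1$;*

(iii) *$G_i(\mathbf p)\ge y^2/(8+4y)$ whenever $0\le y\le m|a_i|$;*

(iv) *$M(\tilde{\mathbf p})\succeq M(\mathbf p)/m$.*

**Proof.** We have $f_i(1)=0$, and $h_i'(a)$ has the sign of $g_i-1-(m-1)g_ia$. This gives the formula for $a_i$. Part (i) follows from $g_i(\tilde{\mathbf p})=(1+a_i)g_i/(1+a_img_i)$.

If $g_i\ge1$, then $1+a_img_i=g_i(1+a_i)$, so $G_i=\log g_i-(m-1)\log(1+a_i)=\omega_m(\log g_i)$. If $g_i<1$, part (ii) only says that $G_i\ge0$.

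Put $c=(m-1)a_i<1$. If $a_i>0$, then $g_i=1/(1-c)$. If $a_i<0$, then $g_i\le1/(1-c)$. In all cases,
$$1+a_img_i\ge\frac{1+a_i}{1-c}. \tag{S.3}$$
Therefore
$$G_i\ge-\log(1-c)-(m-1)\log(1+a_i)\ge-\log(1-c)-c=\int_0^c\frac{x\,dx}{1-x}\ge\frac{c^2}{2+2|c|}.$$
The last expression increases with $|c|$, and $|c|\ge m|a_i|/2\ge y/2$. This proves (iii).

If $a_i\ge0$, then $M(\tilde{\mathbf p})\succeq M(\mathbf p)/(1+a_i)\succeq M(\mathbf p)/2$. If $a_i<0$, then $\mathbf u_i\mathbf u_i'\preceq mg_iM(\mathbf p)$ and (S.3) give $M(\tilde{\mathbf p})\succeq M(\mathbf p)/(1-c)$, where $1-c\le m$. This proves (iv). $\Box$

Fix a D-optimal allocation $\mathbf p^*$. Replacing each $\mathbf u_i$ by $M(\mathbf p^*)^{-1/2}\mathbf u_i$ does not change $\lambda$, $g_i$, $G_i$ or the updates. In proving the results of Section 3 we may thus assume $M(\mathbf p^*)=I$. Put $q_i=mp_i^*$, $\mathbf v_i=\mathbf u_i/\sqrt m$, and $L(\mathbf p)=-\log M(\mathbf p)$, where the logarithm is the matrix logarithm.

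**Lemma S.2.** *We have $\sum_iq_i\mathbf v_i\mathbf v_i'=I$, $\sum_iq_i=m$, and $0\le q_i\le1$. If $f(\mathbf p)>0$, then $\operatorname{tr}L(\mathbf p)=m\lambda(\mathbf p)$. For every $i$ with $q_i>0$,*
$$\|\mathbf v_i\|=1\qquad\text{and}\qquad\mathbf v_i'L(\mathbf p)\mathbf v_i\le\log g_i(\mathbf p).$$

**Proof.** The two sums and the trace follow from the definitions. If $q_i>0$, then $\|\mathbf v_i\|^2=g_i(\mathbf p^*)=1$ by (A), and $q_i\mathbf v_i\mathbf v_i'\preceq I$ gives $q_i\le1$. Jensen's inequality in an eigenbasis of $M(\mathbf p)$ gives $\mathbf v_i'L(\mathbf p)\mathbf v_i\le\log\{\mathbf v_i'M(\mathbf p)^{-1}\mathbf v_i\}=\log g_i(\mathbf p)$. $\Box$

**Proof of Theorem 3.1.1:** The first inequality holds because $f_i(z)\le f^*$. By Lemma S.2,
$$m\lambda(\mathbf p)=\sum_iq_i\mathbf v_i'L(\mathbf p)\mathbf v_i\le\sum_{i:\,q_i>0}q_i\log g_i(\mathbf p). \tag{S.4}$$
The $q_i$ lie in $[0,1]$ and sum to $m$. Lemma S.1(ii), Jensen's inequality and (S.4) therefore give
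$$\bar G\ge\sum_i\frac{q_i}mG_i(\mathbf p)\ge\omega_m\Big(\sum_i\frac{q_i}m\log^+g_i(\mathbf p)\Big)\ge\omega_m(\lambda(\mathbf p)).$$
The last inequality of the theorem follows from (S.1). $\Box$

Two more lemmas are needed for Theorem 3.2.1. The first compares a run of updates with the design at its start. The use of a fixed comparison point is borrowed from regret bounds for implicit online updates (see Kulis and Bartlett (2010)).

**Lemma S.3.** *Suppose $f(\mathbf p)>0$, and let $J$ be an index set with $\sum_{j\in J}p_j\le1/2$. Starting from $\mathbf p$, update each index of $J$ once, in any order, and call the result $\tilde{\mathbf p}$. Let $\Delta=\log\{f(\tilde{\mathbf p})/f(\mathbf p)\}$. Then*
$$\log\frac{f((\mathbf p+\tilde{\mathbf p})/2)}{f(\mathbf p)}\le4\sum_{j\in J}G_j(\mathbf p)+6\Delta .$$

**Proof.** Write $g_j=g_j(\mathbf p)$ and $G_j=G_j(\mathbf p)$ for the values at the starting design. Let $a_j$ and $\Delta_j$ be the step and the gain when $j$ is actually updated, so that $\Delta=\sum_J\Delta_j$.

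Carry out the updates without renormalizing. If the total mass just before the update at $j$ is $S_j$, that update adds $b_j=S_ja_j$ to coordinate $j$. This coordinate still equals $p_j$ at that moment, so $b_j\ge-p_j$. With $S=1+\sum_Jb_j$, we have $\tilde{\mathbf p}=(\mathbf p+\sum_Jb_j\mathbf e_j)/S$.

The negative $b_j$ total at most $1/2$ in absolute value. Hence $S\ge1/2$ and $S_j\le S+1/2\le2S$. Setting $\theta_j=b_j/(2S)$, we obtain
$$\frac{\mathbf p+\tilde{\mathbf p}}2=\mathbf p+\sum_{j\in J}\theta_j(\mathbf e_j-\mathbf p),\qquad\theta_j\ge-p_j,\qquad|\theta_j|\le|a_j|,$$
and $\theta_j$ has the sign of $a_j$. Put $y_j=m\theta_j$. By Lemma S.1,
$$y_j\le\frac m{m-1}\le2,\qquad\Delta_j\ge\frac{y_j^2}{8+4|y_j|}. \tag{S.5}$$

For the rest of this proof only, transform the $\mathbf u_j$ so that $M(\mathbf p)=I$. Then $\|\mathbf u_j\|^2=mg_j$. Let $J_+=\{j\in J:y_j>0,\ g_j>2\}$, and define
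$$\bar M=\frac{I+M(\tilde{\mathbf p})}2=I+\sum_{j\in J}\theta_j(\mathbf u_j\mathbf u_j'-I),\qquad A=\bar M-\sum_{j\in J_+}\theta_j\mathbf u_j\mathbf u_j' .$$
Since $\tilde p_j\ge2\theta_j$, we have $A\succeq I/2$. Restore the terms with $j\in J_+$ one at a time. Each is added to a matrix that is at least $I/2$, so it multiplies the determinant by at most $1+2y_jg_j$. Together with $\log|A|\le\operatorname{tr}A-m$, this gives
$$\log|\bar M|\le\sum_{j\in J_+}\{\log(1+2y_jg_j)-y_j\}+\sum_{j\in J\setminus J_+}y_j(g_j-1).$$
It suffices to bound each summand by $4G_j+6\Delta_j$. For $g_j\ge1$, Lemma S.1(ii) and (S.1) give
$$G_j\ge\log g_j-1+\frac1{g_j}=(g_j-1)^2\int_0^1\frac{x\,dx}{\{1+x(g_j-1)\}^2}. \tag{S.6}$$

*Case 1: $j\in J_+$.* Using $\log x\le x-1$ at $x=y_j+1/(2g_j)$,
$$\log(1+2y_jg_j)-y_j\le\log(2g_j)-1+\frac1{2g_j}\le4\Big(\log g_j-1+\frac1{g_j}\Big)\le4G_j .$$
The middle inequality holds because $3\log g-3+7/(2g)-\log2$ is positive at $g=2$ and increasing for $g\ge2$.

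*Case 2: $y_j>0$ and $1<g_j\le2$.* The integral in (S.6) is at least $\log2-1/2>1/6$. Also $y_j^2\le16\Delta_j$ by (S.5). Hence
$$y_j(g_j-1)\le\tfrac23(g_j-1)^2+\tfrac38y_j^2\le4G_j+6\Delta_j .$$

*Case 3: $y_j<0$ and $g_j<1$.* The step $\theta_j/2$ is feasible at $\mathbf p$, and $x=|y_j|g_j/2\le mp_jg_j/2\le1/2$. By (S.2) and $\log(1-x)\ge-x-x^2$,
$$G_j\ge h_j(\theta_j/2)\ge-x-x^2+\frac{|y_j|}2=\frac{y_j(g_j-1)}2-x^2 .$$
Now $2x^2\le\frac12\min\{1,y_j^2\}\le6\Delta_j$ by (S.5). Thus $y_j(g_j-1)\le2G_j+6\Delta_j$.

In every other case, $y_j(g_j-1)\le0$. $\Box$

The next lemma turns this bound into a bound on matrix logarithms. The quantity $D$ in it is the S-divergence (see Sra (2016)).

**Lemma S.4.** *Let $A_0$ and $A_1$ be positive definite, and put*
$$D=\log\left|\frac{A_0+A_1}2\right|-\frac12\log|A_0|-\frac12\log|A_1| .$$
*If $-I\preceq B\preceq I$ and $\kappa\ge1$, then*
$$\operatorname{tr}\{B(\log A_1-\log A_0)\}\le2\kappa D+\frac2\kappa\|B\|_F^2 .$$

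**Proof.** For $|b|<1$ and real $x$, Jensen's inequality with weights $(1\pm b)/2$ gives
$$\log\cosh x\ge bx-\frac{1+b}2\log(1+b)-\frac{1-b}2\log(1-b)\ge bx-b^2 .$$
By continuity, $bx\le\log\cosh x+b^2$ for all $|b|\le1$.

Work in an orthonormal eigenbasis of $\log A_1-\log A_0$, with eigenvalues $\tau_l$. Apply this inequality with $b=B_{ll}/\kappa$ and $x=\tau_l/2$, and sum over $l$:
$$\sum_lB_{ll}\tau_l\le2\kappa\sum_l\log\cosh\frac{\tau_l}2+\frac2\kappa\|B\|_F^2 .$$
Let $\mu_l$ be the eigenvalues of $A_0^{-1}A_1$. By (B),
$$\sum_l\log\cosh\frac{\tau_l}2\le\sum_l\log\cosh\frac{\log\mu_l}2=\sum_l\log\frac{1+\mu_l}{2\sqrt{\mu_l}}=D .\qquad\Box$$

**Proof of Theorem 3.2.1:** Consider one sweep from a fixed allocation with value $\lambda>0$; the case $\lambda=0$ is trivial. Let $\Gamma$ be the expected increase of $\log f$ in the sweep. We first show that
$$m\lambda\le37\kappa\Gamma+\frac{5m}\kappa\qquad\text{for every }\kappa\ge1. \tag{S.7}$$

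*Step 1: Random times.* Let $T_1,\ldots,T_N$ be independent and uniform on $(0,1)$, and update $i$ at time $T_i$. This produces a uniformly random order. Let $\mathbf p(s)$ be the allocation after all updates with $T_i\le s$. Let $\mathcal F_s$ be generated by the variables $T_i\mathbf 1\{T_i\le s\}$, and put
$$Z_i(s)=\frac{\mathbf 1\{T_i>s\}}{1-s},\qquad r(s)=E\sum_iZ_i(s)G_i(\mathbf p(s)).$$
Then $EZ_i(s)=1$, and $E\{Z_i(2s)\mid\mathcal F_s\}=Z_i(s)$ for $s<1/2$.

Let $\mathbf p^{-i}(s)$ be the allocation obtained by performing only the updates at those $j\ne i$ with $T_j\le s$. It is independent of $T_i$, and it equals $\mathbf p(s)$ when $T_i>s$. The expected gain of the update at $i$ is therefore
$$\int_0^1E\,G_i(\mathbf p^{-i}(s))\,ds=\int_0^1E\{Z_i(s)G_i(\mathbf p(s))\}\,ds .$$
Summing over $i$,
$$\Gamma=\int_0^1r(s)\,ds. \tag{S.8}$$

*Step 2: The unvisited part of the optimal design.* Write $L(s)=L(\mathbf p(s))$, and define
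$$Q(s)=\sum_iq_iZ_i(s)\mathbf v_i\mathbf v_i',\qquad Y(s)=\max\{0,\operatorname{tr}Q(s)L(s)\},$$
$$V(s)=\sum_iq_iZ_i(s)\log^+g_i(\mathbf p(s)).$$
Lemma S.2 gives $Y(s)\le V(s)$. By Lemma S.1(ii) and (S.1),
$$\log^+g_i\le G_i+\sqrt{2G_i}\le2\kappa G_i+\frac1{2\kappa}.$$
Since $q_i\le1$ and $\sum_iq_i=m$, it follows that
$$EY(s)\le EV(s)\le2\kappa r(s)+\frac m{2\kappa}. \tag{S.9}$$
Only finitely many allocations can occur during the sweep, so $Y(s)$ is uniformly bounded for $s\le1/2$. As $s\downarrow0$, $Y(s)\to\operatorname{tr}L(0)=m\lambda$ almost surely. Hence $EY(s)\to m\lambda$.

*Step 3: From time $s$ to time $2s$.* Fix $0<s\le1/4$, and put
$$J=\{j:s<T_j\le2s\},\qquad\Delta(s)=\log\frac{f(\mathbf p(2s))}{f(\mathbf p(s))},\qquad B=Q(2s)-I .$$
Let $\mathcal E$ be the event that $\sum_{j\in J}p_j(s)>1/2$. Given $\mathcal F_s$, each unvisited index belongs to $J$ with probability $s/(1-s)$. Thus, using Markov's inequality for the second relation,
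$$E\sum_{j\in J}G_j(\mathbf p(s))=s\,r(s),\qquad P(\mathcal E\mid\mathcal F_s)\le\frac{2s}{1-s}. \tag{S.10}$$
Since $0\le Z_i(2s)\le2$, we have $-I\preceq B\preceq I$. The $Z_i(2s)$ are independent with mean $1$ and variance $2s/(1-2s)$, so Lemma S.2 gives
$$E\|B\|_F^2=\frac{2s}{1-2s}\sum_iq_i^2\le4ms. \tag{S.11}$$

We claim that, for every outcome,
$$\operatorname{tr}Q(2s)L(s)\le Y(2s)+8\kappa\sum_{j\in J}G_j(\mathbf p(s))+13\kappa\Delta(s)+\frac2\kappa\|B\|_F^2+\mathbf 1_{\mathcal E}\,\frac{1-s}{1-2s}V(s). \tag{S.12}$$
All terms on the right are nonnegative. On $\mathcal E$, the last term alone bounds the left side, by Lemma S.2 and $Z_i(2s)\le Z_i(s)(1-s)/(1-2s)$. Off $\mathcal E$, use the identity
$$\operatorname{tr}Q(2s)L(s)=\operatorname{tr}Q(2s)L(2s)+\Delta(s)+\operatorname{tr}B\{L(s)-L(2s)\}.$$
Apply Lemma S.4 to its last term, with $A_0=M(\mathbf p(s))$ and $A_1=M(\mathbf p(2s))$. Since $|A_1|\ge|A_0|$, Lemma S.3 gives $D\le4\sum_JG_j(\mathbf p(s))+6\Delta(s)$. As $1+12\kappa\le13\kappa$, the claim follows.

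Take conditional expectations given $\mathcal F_s$ in (S.12). The left side becomes $\operatorname{tr}Q(s)L(s)$. The right side remains nonnegative, so it also bounds $Y(s)$. Taking expectations and using (S.9)–(S.11),
$$
\begin{aligned}
EY(s)&\le EY(2s)+8\kappa s\,r(s)+13\kappa E\Delta(s)+\frac{8ms}\kappa+4s\,EV(s)\\
&\le EY(2s)+16\kappa s\,r(s)+13\kappa E\Delta(s)+\frac{10ms}\kappa .
\end{aligned} \tag{S.13}
$$

*Step 4: Summation.* Let $\sigma\in[1/4,1/2]$ and $s_l=2^{-l}\sigma$. Sum (S.13) over $s=s_1,s_2,\ldots$. The intervals $(s_l,2s_l]$ are disjoint, so $\sum_{l\ge1}E\Delta(s_l)\le\Gamma$. Also $\sum_{l\ge1}s_l=\sigma$, and $EY(\sigma)\le8\kappa\sigma r(\sigma)+m/(2\kappa)$ by (S.9). Using the limit from Step 2,
$$m\lambda\le16\kappa\sum_{l\ge0}s_l\,r(s_l)+13\kappa\Gamma+\Big(10\sigma+\frac12\Big)\frac m\kappa .$$
Average this over $\sigma$ with density $1/(\sigma\log2)$ on $[1/4,1/2]$. The mean of $\sigma$ is $1/(4\log2)$. The mean of $\sum_{l\ge0}s_lr(s_l)$ is $\int_0^{1/2}r(s)\,ds/\log2$, which is at most $\Gamma/\log2$ by (S.8). Since
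$$\frac{16}{\log2}+13<37\qquad\text{and}\qquad\frac{10}{4\log2}+\frac12<5,$$
we obtain (S.7).

*Step 5: The rate.* Take $\kappa=1+10/\lambda$ in (S.7). Then $5/\kappa\le\lambda/2$, so
$$\frac\Gamma m\ge\frac{\lambda^2}{74(\lambda+10)} .$$
The left side is the expected decrease of $\lambda$ in the sweep. This proves (3.1).

Put $\lambda_t=E\lambda(\mathbf p_t)$ and $\phi(x)=x^2/(x+10)$. Since $\phi$ is convex, (3.1) gives $\lambda_{t+1}\le\lambda_t-\phi(\lambda_t)/75$. The function $\Psi(x)=10/x-\log x$ is convex, with $\Psi'=-1/\phi$. Hence $\Psi(\lambda_{t+1})\ge\Psi(\lambda_t)+1/75$ as long as $\lambda_{t+1}>0$. If $\lambda_t>0$, it follows that
$$\frac{10}{\lambda_t}+\log\frac{\lambda_0}{\lambda_t}\ge\frac t{75}.$$
One of the two terms on the left is at least $t/150$, which gives (3.2). $\Box$

**Proof of Corollary 3.2.1:** By Lemma S.2, $p_i^*\le1/m$. The uniform allocation thus satisfies $M(\mathbf p_0)\succeq(m/N)M(\mathbf p^*)$, which proves (i).

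By Lemma S.1(i), $g_i\le1$ just after the update at $i$. By Lemma S.1(iv), each later update multiplies $g_i$ by at most $m$. Thus $g_i(\mathbf p_1)\le m^{N-1}$ for all $i$, and (S.4) gives (ii).

For the final statement, apply (3.2) starting from $\mathbf p_0$ in case (i), and conditionally starting from $\mathbf p_1$ in case (ii). Then use $m\le N=2^k$ and $e^{-\lambda}\ge1-\lambda$. $\Box$

The next lemma is used for Theorems 3.3.1 and 4.1.

**Lemma S.5.** *A sequence of $n$ updates with total gain $\Delta$ moves the allocation by at most $4\sqrt{n\Delta}$ in the $\ell_1$ norm. Hence it changes each proportion by at most $2\sqrt{n\Delta}$.*

**Proof.** An update at $i$ with step $a$ moves the allocation by $2|a|(1-p_i)/(1+a)\le2|a|$. Since $|a|\le1$, Lemma S.1(iii) with $y=2|a|$ shows that its gain is at least $a^2/4$. The first claim follows from the Cauchy–Schwarz inequality. The second holds because the changes in the proportions sum to zero. $\Box$

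**Proof of Theorem 3.3.1:** The constants $C_1,C_2,C_3$ below depend only on $X$, the weights and $\mathbf p_0$. All allocations that occur lie in the compact convex set $\{\mathbf p:f(\mathbf p)\ge f(\mathbf p_0)\}$, on which every $g_i$ is Lipschitz.

By (A), $\operatorname{tr}M(\mathbf p)\le m$. If $f(\mathbf p)>0$, the eigenvalues $\mu_l$ of $M(\mathbf p)$ therefore lie in $(0,m]$, and
$$m\lambda(\mathbf p)\ge\sum_l(\mu_l-1-\log\mu_l)\ge\frac{\|M(\mathbf p)-I\|_F^2}{2m^2}.$$
So the D-optimal allocations are exactly those that solve the linear equations $M(\mathbf p)=I$. By (C), each $\mathbf p$ is within $\ell_1$ distance $C_1\sqrt{\lambda(\mathbf p)}$ of one of them.

Consider a sweep from $\mathbf p$ to $\tilde{\mathbf p}$. Let $\hat{\mathbf p}$ be an optimal allocation nearest to $\tilde{\mathbf p}$, and let $\mathbf p^{(j)}$ be the allocation just after the update at $j$. Later updates only rescale coordinate $j$. By Lemma S.1(i), $g_j(\mathbf p^{(j)})\le1$, with equality if $\tilde p_j>0$. Hence
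$$(\hat p_j-\tilde p_j)\{g_j(\mathbf p^{(j)})-1\}\le0\qquad\text{for all }j .$$
By Lemma S.5, $|g_j(\tilde{\mathbf p})-g_j(\mathbf p^{(j)})|\le C_2\{\lambda(\mathbf p)-\lambda(\tilde{\mathbf p})\}^{1/2}$. The function $\log f$ is concave, with partial derivatives $mg_j$, so
$$
\begin{aligned}
\lambda(\tilde{\mathbf p})&\le\sum_j(\hat p_j-\tilde p_j)\{g_j(\tilde{\mathbf p})-1\}\le\sum_j(\hat p_j-\tilde p_j)\{g_j(\tilde{\mathbf p})-g_j(\mathbf p^{(j)})\}\\
&\le C_3\,\lambda(\tilde{\mathbf p})^{1/2}\{\lambda(\mathbf p)-\lambda(\tilde{\mathbf p})\}^{1/2}.
\end{aligned}
$$
Thus $\lambda(\tilde{\mathbf p})\le\rho^2\lambda(\mathbf p)$ with $\rho^2=C_3^2/(1+C_3^2)$. Lemma S.5 now gives $\|\mathbf p_{t+1}-\mathbf p_t\|_1\le4\{Nm\lambda(\mathbf p_0)\}^{1/2}\rho^t$. The sequence therefore converges at the stated rate, and its limit is optimal by the continuity of $f$. $\Box$

**Proof of Theorem 4.1:** Let $\xi=1/(576t)$. We first treat the problem in $\mathbb R^3$ with $\mathbf u_i=\mathbf e_i$ for $i=1,2,3$ and $\mathbf u_4=\sqrt{1-\xi}\,\mathbf e_3$. Its criterion is
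$$f_\infty(\mathbf p)=p_1p_2\{p_3+(1-\xi)p_4\},$$
with maximum $1/27$. The arithmetic–geometric mean inequality gives $f_\infty(\mathbf p)\le(1-\xi p_4)^3/27$, so $\lambda(\mathbf p)\ge\xi p_4$.

With probability $1/4$, the very first update is at $i=3$. By Lemma S.1, it produces the allocation
$$\frac{(1,\ 1,\ 3\xi/2,\ 1)'}{3+3\xi/2}.$$
The total gain still available is then $2\log(1+\xi/2)\le\xi$. By Lemma S.5, the remaining updates of the first $t$ sweeps change $p_4$ by at most $2\sqrt{4t\xi}=1/6$. On this event, the fourth proportion of $\mathbf p_t$ exceeds $0.16$. Hence
$$E\lambda(\mathbf p_t)\ge0.04\,\xi=\frac1{14400\,t}.$$

Now take the logit model, with the conditions ordered as $(+,+),(+,-),(-,+),(-,-)$. Let $\boldsymbol\beta=(b,-b,\tfrac12\log(1-\xi))'$. Every $3\times3$ minor of $X$ has square $16$, so the Cauchy–Binet formula gives
$$\frac{f(\mathbf p)}{16w_1w_2w_3}=p_1p_2p_3+\frac{w_4}{w_3}p_1p_2p_4+\frac{w_4}{w_2}p_1p_3p_4+\frac{w_4}{w_1}p_2p_3p_4 .$$
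As $b\to\infty$, we have $w_4/w_3\to1-\xi$, while $w_4/w_1$ and $w_4/w_2$ tend to $0$. This polynomial therefore converges to $f_\infty$.

Since $g_i=(\partial f/\partial p_i)/(mf)$, the update in Lemma S.1 is jointly continuous in $\mathbf p$ and the coefficients of $f$ wherever $f(\mathbf p)>0$. The same is true of $\lambda$. There are finitely many possible orders for $t$ sweeps, so $E\lambda(\mathbf p_t)$ converges to its value under $f_\infty$. It thus exceeds $1/(15000\,t)$ for large $b$. $\Box$

**Proof of Theorem 4.2:** Let $h=2\pi/N$ and $\mathrm i=\sqrt{-1}$, and associate with $\mathbf p$ the complex number $\zeta=\sum_jp_je^{\mathrm ijh}$. Direct calculation gives $f(\mathbf p)=(1-|\zeta|^2)/4$. The uniform allocation has $\zeta=0$, so the efficiency of $\mathbf p$ is $(1-|\zeta|^2)^{1/2}$. The update at $j$ moves $\zeta$ along the line through $e^{\mathrm ijh}$, to the feasible point nearest the origin.

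The point $\zeta_0=\cos(\pi/4)e^{-\mathrm i\pi/4}$ is interior to the polygon with vertices $e^{\mathrm ijh}$. It therefore corresponds to some $\mathbf p_0$ with positive entries. We claim that after $n$ updates
$$\zeta_n=\cos\varphi_n\,e^{\mathrm i(nh-\varphi_n)},\qquad0<\varphi_n<\frac\pi2,\qquad\cos\varphi_n\ge\frac{\cos^nh}{\sqrt2}.$$
This holds for $n=0$. Suppose it holds for $n$. By the intermediate value theorem, there is an $\alpha\in(0,h)$ with
$$\cos(\varphi_n+h-\alpha)=\cos\varphi_n\cos\alpha .$$
Put $\varphi_{n+1}=\varphi_n+h-\alpha$. Then $0<\varphi_{n+1}<\pi/2$ and $\cos\varphi_{n+1}\ge\cos\varphi_n\cos h$.

Rotate the plane through the angle $-\{(n+1)h-\varphi_{n+1}\}$. The point $\zeta_n$ becomes $\cos\varphi_n\,e^{-\mathrm i\alpha}$, and the next vertex becomes $e^{\mathrm i\varphi_{n+1}}$. These two points have the same real part $\cos\varphi_{n+1}$, and imaginary parts of opposite signs. The point of their line nearest the origin is thus $\cos\varphi_{n+1}$. It lies between them, so it is feasible. This proves the claim.

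Finally, $\cos^{2n}h\ge1-nh^2$. For $n=Nt$ with $t\le N/80$,
$$|\zeta_n|^2\ge\frac12\Big(1-\frac{4\pi^2t}N\Big)\ge\frac14 ,$$
so the efficiency is at most $\sqrt3/2$. $\Box$
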